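# On the Uncomputability of Size Transfer for Two-State Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor of graph optimization values that is fitted on small graphs can be certified on all larger ones once its training graphs cover the space of energy features. At bounded degree, compactness provides such a training set but does not say how large its graphs must be. We prove that no computable bound exists. The obstruction occurs for one fixed degree bound and one fixed finite list of two-state objectives, all from the two-parameter family containing MAX-CUT and maximum independent set. With more states it occurs at maximum degree three. Moreover, no algorithm enumerates the linear inequalities that hold among these finitely many optimization values. The proof shows that two-state energies can force an unlabeled graph to encode a finite quotient of a Kazhdan group. We also prove that no fixed number of states determines partition convergence, even on subcubic forests with bounded components, which answers a question of Le and Weber.

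## 1 Introduction

Neural solvers for combinatorial problems are usually fitted on instances far smaller than those they later receive. A theory of this practice should say how large the training instances need to be. For dense graphs, the weak regularity lemma gives an explicit answer (Frieze and Kannan, 1999).

For bounded degree, Le and Weber (2026) base size transfer on quotient sets and ground-state energies. Their Corollary 14 shows that, for degree bound $D$, state number $q$ and accuracy $r$, training on graphs of order at most some $n_{\max}(D,q,r)$ controls a Lipschitz predictor on every $D$-bounded graph. They make $n_{\max}$ explicit on classes that decompose into small components. In general they obtain it only by compactness.

This paper asks whether that guarantee can be made effective. Two states look like the most favorable case. All two-state energies of a graph are read from a single polytope of dimension at most three, and they are too coarse to distinguish a $4$-cycle from a $6$-cycle. Nevertheless, finitely many of them encode the halting problem, and the encoding survives passage to limits. Table 1 summarizes the outcome.

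**Table 1.** The training order $n_{\max}$ as a function of the accuracy, with all other parameters fixed.

| Graph class | States | Computable bound? |
|---|---|---|
| All $D$-bounded graphs | $q=1$ | Yes: only edge density is seen |
| Effectively decomposable classes, including $D\le2$ | Any $q$ | Yes (Le and Weber, Proposition 18) |
| All $D$-bounded graphs, $D\ge D_0$ | Any $q\ge2$ | **No** (Corollary 3) |
| All $D$-bounded graphs, $D\ge3$ | $q\ge q_0(D)$ | **No** (Corollary 3) |

**Contributions.**

1. **Training size is uncomputable.** For one fixed finite bank of two-state energies, every bound on the required training order computes the halting problem (Theorem 2 and Corollary 3).

2. **Inequalities between optimization values are undecidable.** The valid linear inequalities among finitely many fixed two-state energies are not computably enumerable, with or without a degree bound (Corollary 4).

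3. **The state hierarchy does not collapse.** For every $q$, there are two subcubic trees that agree on all $q$-state energies and disagree on an energy with more states (Theorem 8).

### 1.1 Related work

**Ineffective regularity.** The closest result is due to Lyons, Terlov and Vidnyánszky (2025). They deduce from Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025) that the order needed to approximate neighborhood statistics is not computable from the radius and the accuracy. Their observables grow with the radius, whereas ours are fixed. Their theorem also does not apply to energies, since local convergence and partition convergence are incomparable (Borgs, Chayes and Gamarnik, 2017). Our lower bound passes to every finer description. These include the partition metric of Bollobás and Riordan (2011) and the local–global statistics of Hatami, Lovász and Szegedy (2014) with two colors and radius one. We do not use $\mathrm{MIP}^*=\mathrm{RE}$.

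**Undecidable inequalities.** Hatami and Norine (2011) prove that linear inequalities between dense homomorphism densities are undecidable. We borrow their idea of supplying an integer input through isolated extreme points of a convex region. Encoding machines in finite algebraic structures goes back to Gurevich (1966) and Slobodskoi (1981).

**Approximate actions.** Our rigidity argument adapts the expander decomposition of Kun (2016) and the finite groups of almost automorphisms of Kun and Thom (2019); see also Alekseev and Thom (2026). Fu, Qin, Xu and Yao (2027) use these tools to prove undecidability for nonlocal games. We give full proofs because our actions need not be asymptotically free. Also, energies cannot certify expansion, so we replace that hypothesis by an inequality that they can certify.

## 2 Energy regions and training size

Graphs are finite, simple and nonempty. A graph is *$D$-bounded* if its maximum degree is at most $D$. We write $n=|V(G)|$, $d(v)$ for the degree of $v$, $d_S(v)$ for its number of neighbors in $S$, and $e(S)$ for the number of edges inside $S$.

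A *$q$-state probe* $\theta=(a,B)$ consists of $a\in\mathbb R^q$ and a symmetric matrix $B\in\mathbb R^{q\times q}$. Its ground-state energy is
$$
\gamma_\theta(G)=\frac1n\min_{c:V(G)\to[q]}\Big(\sum_v a_{c(v)}+\sum_{uv\in E(G)}B_{c(u)c(v)}\Big).
$$
Duplicating a state leaves the energy unchanged, so a $q$-state probe also serves as a probe with more states. A *bank* is a finite list $\Theta$ of rational probes, and $\gamma_\Theta=(\gamma_\theta)_{\theta\in\Theta}$. We tacitly rescale its members so that $\|a\|_\infty\le1$ and $|B_{ij}|\le2$.

The two-state probes we use are the *selection probes*, whose energies are the negatives of
$$
\mu_{\zeta,\beta}(G)=\frac1n\max_{S\subseteq V(G)}\Big(\sum_{v\in S}\big(\zeta+\beta\,d(v)\big)-e(S)\Big). \tag{1}
$$
Here $a=(-\zeta,0)$, $B_{11}=1-2\beta$, $B_{12}=-\beta$ and $B_{22}=0$. The independence ratio is $\mu_{1,0}$, and $\operatorname{MaxCut}/n$ is $2\mu_{0,1/2}$.

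**Definition 1 (Energy region).** Let $\mathcal R_{D,\Theta}$ be the closure of $\{\gamma_\Theta(G):G\text{ is }D\text{-bounded}\}$. Let $\mathcal R^{(n)}_{D,\Theta}$ be the convex hull of the vectors of $D$-bounded graphs with at most $n$ vertices. The *training order* $n^*_{D,\Theta}(r)$ is the least $n$ such that every point of $\mathcal R_{D,\Theta}$ is within $\ell^\infty$-distance $r$ of $\mathcal R^{(n)}_{D,\Theta}$.

Energies average under disjoint unions, so $\mathcal R_{D,\Theta}$ is compact and convex. Each normalized energy is $1$-Lipschitz in the quotient set. Hence $n^*_{D,\Theta}(r)\le n_{\max}(D,q,r)$ for every $q$-state bank.

For an odd prime $p$, put
$$
\omega_p=\Big(\frac1p,\ \frac1{2^p-1}\Big).
$$

**Theorem 2 (Energy regions encode enumerable sets).** *Let $\mathcal K$ be an infinite computably enumerable set of odd primes. There is $D_0$ such that, for every $D\ge D_0$, there are a bank $\Theta$ of selection probes and a rational affine map $Y:\mathbb R^2\to\mathbb R^\Theta$ with the following property. For every odd prime $p$, these statements are equivalent:*

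1. *$p\in\mathcal K$;*
2. *$Y(\omega_p)=\gamma_\Theta(G)$ for some $D$-bounded graph $G$;*
3. *$Y(\omega_p)\in\mathcal R_{D,\Theta}$.*

*The same holds for every $D\ge3$ if probes with more states are allowed.*

The main implication is from 3 to 1. It says that graphs which only approximate the prescribed energies must still contain a correct finite computation.

For the next two corollaries, fix a set $\mathcal K$ that is Turing equivalent to the halting problem, and take $D$ and $\Theta$ from either part of Theorem 2.

**Corollary 3 (No computable training size).** *Every function $\nu:\mathbb N\to\mathbb N$ with $\nu(j)\ge n^*_{D,\Theta}(1/j)$ for all large $j$ computes the halting problem. In particular, $n_{\max}(D,2,1/j)$ has no computable upper bound when $D\ge D_0$.*

*If $\nu$ is computable, then for infinitely many $j$ there is a readout*
$$
G\longmapsto\big(\langle w,\gamma_\Theta(G)\rangle-b\big)_+,\qquad \|w\|_1\le1,
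$$
*that vanishes on all $D$-bounded graphs of order at most $\nu(j)$ and exceeds $1/j$ on some larger $D$-bounded graph.*

Thus the failure affects prediction itself. Adding this one ReLU unit to an exact predictor gives zero training error and test error above $1/j$, even with exact features.

**Corollary 4 (Undecidable energy inequalities).** *The set of rational pairs $(w,b)$ such that $\langle w,\gamma_\Theta(G)\rangle\le b$ for all $D$-bounded $G$ is not computably enumerable. For a suitable fixed two-state bank, the same holds with $G$ ranging over all graphs.*

No sound and effective proof system can therefore establish all these inequalities. Proofs are in Appendix A. The next two sections supply the two halves of Theorem 2.

## 3 Ground-state energies as tests of graph lifts

A homogeneous probe has no access to vertex labels. We show that a bank can nevertheless recognize a prescribed labeled structure and optimize over chosen parts of it.

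**Definition 5 (Lifts and fields).** Let $T$ be a graph on $[m]$ with minimum degree at least two. An *$N$-lift* $H$ of $T$ has vertex classes $V_1,\dots,V_m$ of size $N$. Its edges form one perfect matching between $V_i$ and $V_j$ for each $ij\in E(T)$. For a *field* $h:[m]\to\mathbb Z_{\ge0}$, put
$$
F_h(H)=\max_{S\subseteq V(H)}\Big(\sum_i h(i)\,|S\cap V_i|-e(S)\Big),\qquad f_h(H)=F_h(H)/N.
$$
For a finite list $\mathcal H$ of fields, write $f_{\mathcal H}=(f_h)_{h\in\mathcal H}$.

Vertices with field zero can be omitted from $S$. If $h$ is the indicator of $U\subseteq[m]$, then $F_h(H)$ is the independence number of the part of $H$ above $U$.

**Theorem 6 (Simulation of lifts).** *Given $T$ and $\mathcal H$, there is $D_0$ such that, for every $D\ge D_0$, there are a bank $\Theta$ of selection probes and a rational affine map $\Lambda:\mathbb R^{\mathcal H}\to\mathbb R^\Theta$ satisfying:*

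1. *for every lift $H$ of $T$, some $D$-bounded graph $G$ has $\gamma_\Theta(G)=\Lambda(f_{\mathcal H}(H))$;*
2. *if $\Lambda(x)\in\mathcal R_{D,\Theta}$, then $x$ is a limit of vectors $f_{\mathcal H}(H)$ of lifts of $T$.*

*The same holds for every $D\ge3$ if probes with more states are allowed.*

The two-state construction stores each label in a vertex degree and each field in a collection of pendant stars. Moving the parameters in (1) switches the stars on in order of size. Further probes force an arbitrary graph to have this structure.

**Color refinement.** At degree three, labels must be stored differently. Let $\chi_0$ be the constant coloring, with one-element palette $\Xi_0$. Recursively, let $\nu_t(v)\in\{0,\dots,D\}^{\Xi_t}$ count the neighbors of $v$ of each $\chi_t$-color, and put
$$
\chi_{t+1}(v)=(\chi_t(v),\nu_t(v))\in\Xi_{t+1}:=\Xi_t\times\{0,\dots,D\}^{\Xi_t}.
$$
A *depth-$t$ energy* is defined like $\gamma_\theta$, except that its rational vertex and edge costs may also depend on the $\chi_t$-colors of the vertices involved. The frequency of a $\chi_t$-color is an example with one state.

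**Lemma 7 (Energies compute color refinement).** *For every depth-$t$ energy $\mathcal E$ there are rational probes $\theta,\theta'$ such that, on $D$-bounded graphs, $\mathcal E=\gamma_\theta-\gamma_{\theta'}$ and $\gamma_{\theta'}$ is a rational linear combination of $\chi_t$-color frequencies.*

Le and Weber show that convergence of the energies for all $q$ characterizes partition convergence of growing hyperfinite sequences. They ask whether a bounded number of states suffices. The lemma helps to answer this as well.

**Theorem 8 (No finite number of states suffices).** *For every $q$ there are subcubic trees $G,G'$ of equal order that agree on every $q$-state energy and disagree on some energy with more states. Consequently, there is a growing sequence of subcubic forests with bounded components along which all $q$-state energies are constant, but which is not partition convergent.*

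## 4 Finite quotients from approximate lifts

It remains to choose $T$ and the fields. Lifts describe permutations, and we arrange for these permutations to describe finite quotients of one group.

**Proposition 9 (Element orders in finite quotients).** *For $\mathcal K$ as in Theorem 2, there is a finitely presented group $\Gamma$ with property (T) and elements $z_1,z_2$ such that:*

1. *$z_1z_2z_1^{-1}=z_2^2$;*
2. *if $p\in\mathcal K$, then $z_1$ and $z_2$ have orders $p$ and $2^p-1$ in some finite quotient;*
3. *if $p$ is an odd prime and $z_2$ has order $2^p-1$ in a finite quotient, then $p\in\mathcal K$.*

Fix a finite presentation of $\Gamma$ whose generating set $\Sigma$ contains $z_1,z_2$. Let $\mathbb F$ be the free group on $\Sigma$. Property (T) provides $\kappa\in(0,1]$ such that, in every unitary representation of $\Gamma$,
$$
\sum_{s\in\Sigma}\|s\xi-\xi\|^2\ge\kappa\,\|\xi-\Pi\xi\|^2, \tag{2}
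$$
where $\Pi$ projects onto the invariant vectors. Put $M=\lceil4|\Sigma|/\kappa\rceil$.

For an action $\lambda$ of $\mathbb F$ on a finite set, write $\partial_\lambda A=\sum_{s\in\Sigma}|\lambda(s)A\mathbin\triangle A|$. Let $\operatorname{odd}(\pi)$ be the number of odd-length cycles of a permutation $\pi$, including fixed points.

**Definition 10 (Admissible pairs of actions).** Let $\lambda_j,\rho_j$ be actions of $\mathbb F$ on finite nonempty sets $X_j$. The sequence is *admissible* if:

- **(A1)** for every defining relator $g$ and all $s,s'\in\Sigma$, the permutations $\lambda_j(g)$, $\rho_j(g)$ and $[\lambda_j(s),\rho_j(s')]$ move $o(|X_j|)$ points;
- **(A2)** $\max_{A\subseteq X_j}(\partial_{\rho_j}A-M\,\partial_{\lambda_j}A)=o(|X_j|)$.

The *cycle vector* of the $j$th term is $|X_j|^{-1}\big(\operatorname{odd}\rho_j(z_1),\operatorname{odd}\rho_j(z_2)\big)$.

Condition (A2) takes the place of expansion. It is preserved by disjoint unions, and its left side can be read from a MAX-CUT value.

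Put $\phi(k)=1/k$ for odd $k$ and $\phi(k)=0$ for even $k$. Let $\mathcal Z$ be the set of vectors $\big(\phi(\operatorname{ord}_Qz_1),\phi(\operatorname{ord}_Qz_2)\big)$, where $Q$ ranges over the finite quotients of $\Gamma$.

**Theorem 11 (Rigidity of cycle vectors).** *Every limit point of the cycle vectors of an admissible sequence lies in the closed convex hull of $\mathcal Z$.*

The relation in Proposition 9 prevents $\omega_p$ from being a nontrivial mixture of such vectors. This gives the second half of Theorem 2.

**Proposition 12 (An undecidable lift problem).** *For $\mathcal K$ as in Theorem 2, there are $T$, $\mathcal H$ and a rational affine map $Y_0:\mathbb R^2\to\mathbb R^{\mathcal H}$ with the following properties. If $p\in\mathcal K$, then $Y_0(\omega_p)=f_{\mathcal H}(H)$ for some lift $H$ of $T$. If $p$ is an odd prime outside $\mathcal K$, then $Y_0(\omega_p)$ is not a limit of such vectors.*

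## 5 Discussion

A finite training set for all bounded-degree graphs always exists, but its size cannot be bounded effectively. An effective worst-case guarantee must restrict the graphs, the tasks or the predictors. Distributional generalization bounds are unaffected.

We have not estimated $D_0$ or the size of the bank. We do not know whether $q=2$ and $D=3$ can be achieved together, or whether a bank as small as MAX-CUT and independent set has an uncomputable region. Theorem 8 gives infinitely many strict steps in the state hierarchy, but does not show that every step is strict.

## Appendix A Omitted proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Theorem 2

Apply Theorem 6 to the data of Proposition 12, and put $Y=\Lambda\circ Y_0$. If $p\in\mathcal K$, then $Y_0(\omega_p)$ is attained by a lift, so $Y(\omega_p)$ is attained by a graph. Statement 2 trivially implies statement 3. If $Y(\omega_p)\in\mathcal R_{D,\Theta}$, then $Y_0(\omega_p)$ is a limit of vectors of lifts, so $p\in\mathcal K$. ∎

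#### A.1.2 Proof of Corollary 3

Suppose $\nu(j)\ge n^*_{D,\Theta}(1/j)$ for $j\ge j_0$. Since the region is closed, Theorem 2 shows that an odd prime $p$ lies outside $\mathcal K$ exactly when
$$
\operatorname{dist}_\infty\big(Y(\omega_p),\mathcal R^{(\nu(j))}_{D,\Theta}\big)>1/j\quad\text{for some }j\ge j_0.
$$
Given $\nu(j)$, this distance is computed by listing graphs and solving a rational linear program. Thus both $\mathcal K$ and its complement are enumerable from $\nu$, and $\nu$ computes $\mathcal K$.

If $\nu$ is computable, it follows that for infinitely many $j$ some $D$-bounded graph has its energy vector at distance greater than $1/j$ from $\mathcal R^{(\nu(j))}_{D,\Theta}$. A separating functional of $\ell^1$-norm one gives the readout. ∎

#### A.1.3 Proof of Corollary 4

A rational point lies outside the compact convex set $\mathcal R_{D,\Theta}$ exactly when it violates a valid rational inequality. Enumerating the valid inequalities would therefore enumerate the odd primes outside $\mathcal K$, which is impossible.

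For the last claim, add to the two-state bank the probe whose energy is the negative of
$$
\Delta(G)=\frac1n\sum_v(d(v)-D)_+=\frac1n\max_S\sum_{v\in S}(d(v)-D).
$$
Deleting at most $n\Delta(G)$ edges makes $G$ $D$-bounded and changes each normalized energy by at most $2\Delta(G)$. Hence $\langle w,\gamma_\Theta\rangle\le b$ holds on $D$-bounded graphs if and only if $\langle w,\gamma_\Theta\rangle\le b+2\|w\|_1\Delta$ holds on all graphs. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proof of Theorem 6 for two states

We build model graphs, choose probes whose values on them are known, and then recover a lift from any graph with nearly those values.

*Model graphs.* Let $h_1,\dots,h_k$ list the zero field $h_1=0$, the indicators of the edges of $T$, and the members of $\mathcal H$. On every lift, the zero field has value $0$ and an edge indicator has value $1$. For $x\in\mathbb R^{\mathcal H}$, define $\bar x_t$ accordingly as $0$, $1$ or the coordinate $x_{h_t}$.

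Let $L$ be an even integer, sufficiently large in terms of $T$ and the fields. For $t\in[k]$ and $i\in[m]$, put
$$
\sigma_t=(4t-3)L,\qquad \tau_t=(4t-1)L,\qquad c_t=4tL,\qquad d_i=(4k+i)L,
$$
$$
u_{t,i}=\tfrac12(d_i-\tau_t)-h_t(i),\qquad u_{k+1,i}=0.
$$
These are integers, and $d_i-\deg_T(i)\ge u_{1,i}\ge\dots\ge u_{k,i}\ge0$.

Given an $N$-lift $H$, attach the following to each $v\in V_i$:

- for each $t$, exactly $u_{t,i}-u_{t+1,i}$ new neighbors, called *hubs*, each carrying $c_t-1$ leaves of its own;
- a further $d_i-\deg_T(i)-u_{1,i}$ leaves.

The resulting *model graph* has $\Omega N$ vertices, with $\Omega$ independent of $H$. Its maximum degree is $D_0:=d_m$.

In any graph, let $C_t$ and $V_i$ denote the sets of vertices of degree $c_t$ and $d_i$. On a model graph this agrees with the earlier meaning of $V_i$. Write $C=\bigcup_tC_t$ and $V_*=\bigcup_iV_i$, and use $C_{\ge t}$, $V_{<j}$, $V_{\le j}$ for partial unions. Put $u_t(v)=d_{C_{\ge t}}(v)$. On a model graph, $u_t(v)=u_{t,i}$ for $v\in V_i$.

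*The probes.* Fix $D\ge D_0$. We specify a selection probe by its vertex weight $w(v)=\beta(d(v)-\tau)$, so that $\zeta=-\beta\tau$. Every maximizer $S$ in (1) satisfies
$$
v\in S\ \Rightarrow\ d_S(v)\le w(v),\qquad v\notin S\ \Rightarrow\ d_S(v)\ge w(v). \tag{3}
$$
We use four families.

**(P1)** Take $\beta=2D+2$ and $\tau=c+\frac12$, for $c=0,\dots,D-1$. By (3), the maximizer in every $D$-bounded graph is $\{v:d(v)>c\}$.

**(P2)** Take $w(v)=(D+1)(d(v)-c_t)+\frac12$, for $t\in[k]$. In every $D$-bounded graph, a maximizer contains $\{v:d(v)>c_t\}$. On a model graph it equals this set, because smaller degrees have negative weight and each hub has a neighbor in $V_*$.

**(P3)** For $t\in[k]$ and $j\in[m]$, let $b_j$ be the number of neighbors of $j$ in $T$ that are smaller than $j$. Take
$$
\tau=\sigma_t,\qquad \beta^\pm=\frac{u_{t,j}+b_j\pm\frac12}{d_j-\sigma_t}.
$$
We claim that the maximizers on a model graph are
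$$
I^-=C_{\ge t}\cup V_{<j},\qquad I^+=C_{\ge t}\cup V_{\le j}. \tag{4}
$$
Put $y_i=(d_i-\sigma_t)/L$. These numbers are independent of $L$, strictly increasing in $i$, and at least $4$. Since $u_{t,i}=L(y_i/2-1)-h_t(i)$, we have $\beta^\pm=\frac12-\frac1{y_j}+O(1/L)\ge\frac15$.

Vertices of degree below $\sigma_t$ have negative weight and are not selected. A hub in $C_{\ge t}$ has weight greater than $1$ and only one nonleaf neighbor, so it is selected. After subtracting the edges to these hubs, a vertex of $V_i$ has residual weight
$$
\beta^\pm Ly_i-u_{t,i}=L(1-y_i/y_j)+O(1).
$$
This exceeds $m$ for $i<j$ and is negative for $i>j$. For $i=j$ it is exactly $b_j\pm\frac12$, and the vertex has $b_j$ neighbors in $V_{<j}$ and none in $V_j$. Now (3) gives (4).

**(P4)** Take $\beta=\frac12$ and $\tau=\tau_t$, for $t\in[k]$. On a model graph, the selected vertices outside $V_*$ are again exactly $C_{\ge t}$. The residual weight on $V_i$ is $h_t(i)$. The value of the probe is therefore
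$$
\frac1n\sum_{v\in C_{\ge t}}w(v)+\frac{f_{h_t}(H)}{\Omega}, \tag{5}
$$
and the first term is independent of $H$.

For each probe $(\zeta,\beta)$ in (P1)–(P3), also include $(\zeta\pm\epsilon,\beta)$ and $(\zeta,\beta\pm\epsilon)$ in the bank. The model maximizers were derived from finitely many strict inequalities independent of $H$, so they are unchanged for a small rational $\epsilon>0$. They are unions of degree classes, so all these probes are constant on model graphs.

Define $\Lambda(x)$ by these constants and by (5) with $\bar x_t$ in place of $f_{h_t}(H)$, adjusting for the sign and scaling of the probes. This proves part 1.

*Recovering a lift.* Suppose $\gamma_\Theta(G)\to\Lambda(x)$ along a sequence of $D$-bounded graphs. Taking disjoint copies, assume $n\to\infty$, and put $N=n/\Omega$. We write $\approx$ for equality up to $o(n)$, and *almost every* for all but $o(n)$. The neighborhood of a set of size $o(n)$ also has size $o(n)$.

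Let $S$ be a maximizer in $G$ of an unperturbed probe in (P1)–(P3). Evaluating the perturbed objectives at $S$ gives
$$
\mu_{\zeta\pm\epsilon,\beta}\ge\mu_{\zeta,\beta}\pm\epsilon\frac{|S|}n,\qquad
\mu_{\zeta,\beta\pm\epsilon}\ge\mu_{\zeta,\beta}\pm\frac\epsilon n\sum_{v\in S}d(v).
$$
On model graphs these four inequalities are equalities. Hence $|S|/n$ and $\sum_{v\in S}d(v)/n$ converge to their model values. By (1), so does $e(S)/n$.

*Step 1: degrees.* By (P1), the degree distribution converges to that of the model graphs. Thus almost every vertex is a leaf or lies in $C\cup V_*$, and
$$
|V_i|\approx N,\qquad |C|\approx N\sum_iu_{1,i},\qquad e(V_*)\approx|E(T)|N,\qquad e(C\cup V_*)\approx e(V_*)+|C|. \tag{6}
$$

*Step 2: the probes (P3).* Let $S$ maximize one of them, and let $I$ be the corresponding set (4) in $G$. By (3), every vertex of $S$ has degree at least $\sigma_t$. Up to $o(n)$ vertices, $I$ is $\{v:\sigma_t\le d(v)\le d'\}$ for an integer $d'$. The sets $S$ and $I$ have the same size and degree sum up to $o(n)$. Therefore
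$$
0\approx\sum_{v\in S}\big(d(v)-d'-\tfrac12\big)-\sum_{v\in I}\big(d(v)-d'-\tfrac12\big)\ge\tfrac12|S\mathbin\triangle I|-o(n),
$$
so $|S\mathbin\triangle I|\approx0$.

For $t=j=1$ we have $I^-=C$, which gives $e(C)\approx0$. For general $t$ and $j$, apply (3) to both signs. Almost every $v\in V_j$ satisfies
$$
u_t(v)+d_{V_{<j}}(v)\ge u_{t,j}+b_j-\tfrac12,\qquad
u_t(v)+d_{V_{\le j}}(v)\le u_{t,j}+b_j+\tfrac12 .
$$
By integrality,
$$
d_{V_j}(v)=0,\qquad u_t(v)+d_{V_{<j}}(v)=u_{t,j}+b_j. \tag{7}
$$

*Step 3: hubs.* A maximizer of (P2) contains $\{v:d(v)>c_t\}$ and has the same size up to $o(n)$. By (3), almost every vertex of $C_t$ has a neighbor of larger degree. Since $e(C)\approx0$, almost every vertex of $C$ has a neighbor in $V_*$. By (6), the number of edges between $C$ and $V_*$ is $\approx|C|$. So almost every vertex of $C$ has exactly one neighbor in $V_*$, and its other neighbors are leaves.

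*Step 4: fields.* By Step 3 and (3), the part of a maximizer of (P4) outside $V_*$ agrees with $C_{\ge t}$ up to $o(n)$ vertices. Comparison with (5) gives
$$
\max_{S\subseteq V_*}\Big(\sum_{v\in S}\big(\tfrac12(d(v)-\tau_t)-u_t(v)\big)-e(S)\Big)\approx N\bar x_t. \tag{8}
$$
For $t=1$, the right side is zero, and the weight of $v\in V_j$ is the integer $u_{1,j}-u_1(v)$. The vertices of positive weight contain an independent subset of relative size at least $1/(D+1)$. There are therefore only $o(n)$ of them.

So $u_1(v)\ge u_{1,j}$ for almost every $v\in V_j$. On the other hand, $\sum_{v\in V_*}u_1(v)\approx|C|\approx N\sum_ju_{1,j}$. Hence equality holds almost everywhere.

Equation (7) with $t=1$ now gives $d_{V_{<j}}(v)=b_j$. Using (7) again, $u_t(v)=u_{t,j}$ for every $t$ and almost every $v\in V_j$. The weights in (8) are thus $h_t(j)$ almost everywhere. Applying the formula for $F_h$ to $G[V_*]$ with its classes $V_i$, we obtain
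$$
F_{h_t}(G[V_*])\approx N\bar x_t\qquad(t\in[k]). \tag{9}
$$

*Step 5: matchings.* For $ij\in E(T)$, equation (9) says that $G[V_i\cup V_j]$ has independence number $\approx N$. By (7), this graph becomes bipartite with sides $V_i,V_j$ after deleting $o(n)$ edges. König's theorem gives a matching of size $\approx N$ between the sides.

By (6), these matchings account for all but $o(n)$ edges of $G[V_*]$. Trim the classes to a common size, delete the other edges, and complete the matchings. This produces a lift $H$ by $o(n)$ changes, and (9) gives $f_{\mathcal H}(H)\to x$. ∎

#### A.2.2 Proof of Lemma 7

Consider a depth-$(t+1)$ energy. Enlarge the state of each vertex by a guess $g(v)\in\{0,\dots,D\}^{\Xi_t}$. Evaluate the original costs with $(\chi_t(v),g(v))$ in place of $\chi_{t+1}(v)$, and add
$$
P\sum_v\big(\|g(v)\|_2^2-2\langle g(v),\nu_t(v)\rangle\big)
=P\sum_v\big(\|g(v)-\nu_t(v)\|_2^2-\|\nu_t(v)\|_2^2\big).
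$$
The result is a depth-$t$ energy, because
$$
\sum_v\langle g(v),\nu_t(v)\rangle=\sum_{uv\in E(G)}\big(g(v)_{\chi_t(u)}+g(u)_{\chi_t(v)}\big).
$$
Correcting a wrong guess saves at least $P$ and changes the original costs by a bounded amount. For a large integer $P$, every minimizer therefore guesses correctly. The new energy is then the old one minus $\frac Pn\sum_v\|\nu_t(v)\|_2^2$, a linear combination of $\chi_{t+1}$-color frequencies.

Apply this operation to $\mathcal E$ and to the zero energy with a common $P$, and repeat on the resulting pair until the depth is zero. The difference of the pair remains $\mathcal E$, and its second member is a combination of color frequencies. ∎

#### A.2.3 Proof of Theorem 6 for every $D\ge3$

Replace each vertex of $T$ by a path with one vertex for each incident edge, and attach that edge there. This gives a simple subcubic graph $T'$ with minimum degree at least two. Subdivide every edge of $T'$ once. At the subdivision vertices, attach pendant paths of distinct positive lengths. Call the resulting subcubic graph $T^*$.

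We check that color refinement separates all vertices of $T^*$. The stable color of a vertex determines its distance to every color class. Leaves are separated by their distance to the vertices of degree three. Each vertex of a pendant path, including its root, is identified by its distance to that path's leaf. Each remaining vertex is identified by its set of neighbors. Fix $t$ such that $\chi_t$ is injective on $T^*$.

The graph $T$ is obtained from $T^*$ by contracting disjoint trees $T_1,\dots,T_m$ that cover its vertices. A lift of a tree is a disjoint union of copies of it. Contraction therefore identifies lifts $H^*$ of $T^*$ with lifts $H$ of $T$. A vertex of $H^*$ has the same refinement colors as its image in $T^*$.

For $h\in\mathcal H$, define a two-state depth-$t$ energy $\mathcal E_h$ as follows:

- disagreement along an edge above a tree $T_i$ costs more than $\max h$;
- selecting a vertex above one designated vertex of $T_i$ earns $h(i)$;
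- selecting both ends of an edge between different trees costs $1$.

All other costs are zero. Minimizers are constant on each lifted tree, so $\mathcal E_h(H^*)=-f_h(H)/|V(T^*)|$.

Apply Lemma 7 to each $\mathcal E_h$ and to each $\chi_{t+1}$-color frequency, and let $\Theta$ collect the resulting probes. Color frequencies are constant on lifts of $T^*$. Hence $\gamma_\Theta(H^*)=\Lambda(f_{\mathcal H}(H))$ for an injective rational affine map $\Lambda$ whose frequency-probe coordinates are constant. This is part 1.

Suppose $\gamma_\Theta(G)\to\Lambda(x)$, with $n\to\infty$ as before. The $\chi_{t+1}$-color frequencies converge to those of $T^*$. A vertex with the $\chi_{t+1}$-color of $y\in V(T^*)$ has exactly one neighbor of color $\chi_t(y')$ for each neighbor $y'$ of $y$, and no others. Thus $o(n)$ vertex deletions and edge changes turn $G$ into a lift $H^*$. These changes move each energy by $o(1)$, so $\Lambda(f_{\mathcal H}(H))\to\Lambda(x)$. Injectivity gives part 2. ∎

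#### A.2.4 Proof of Theorem 8

Izhakian and Merlet (2018, Theorems 3.7 and 1.1) prove that for every $q$ there are distinct nonempty words $u,u'$ in two letters that take equal values on every pair of $q\times q$ tropical matrices. Changing signs, we use min-plus multiplication. Substituting tropical scalar matrices shows that $u$ and $u'$ contain each letter equally often.

Name the letters $0$ and $1$. For a word $w$, let $G_w$ be a path with one vertex per letter, with a leaf attached at every letter $1$. Put
$$
G=G_{001\,u\,1000},\qquad G'=G_{001\,u'\,1000}.
$$
These subcubic trees have equal order. In each, the original path is the unique longest path, and the unequal tails determine its direction. So the trees are not isomorphic.

For a $q$-state probe $\theta=(a,B)$, define
$$
X_0(i,j)=B_{ij}+a_j,\qquad X_1(i,j)=X_0(i,j)+\min_l(B_{jl}+a_l).
$$
If $w_1=0$, dynamic programming along the path gives
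$$
n\gamma_\theta(G_w)=\min_{i,j}\big(a_i+(X_{w_2}\otimes\cdots\otimes X_{w_{|w|}})_{ij}\big),
$$
where $\otimes$ is the min-plus product. Hence $\gamma_\theta(G)=\gamma_\theta(G')$.

Color refinement distinguishes nonisomorphic trees (Immerman and Lander, 1990). Some color frequency therefore differs, and Lemma 7 gives a probe that separates $G$ from $G'$.

Finally, let the $j$th forest consist of $j$ copies of $G$ for even $j$, and of $G'$ for odd $j$. Its $q$-state energies are constant. The separating energy does not converge, so the sequence is not partition convergent. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Proposition 9

We encode a counter machine in a ring and then pass to its Steinberg group. Put $\mathcal M=\{2^p-1:p\in\mathcal K\}$.

*The machine.* Counter machines simulate Turing machines (Minsky, 1967). So there is a deterministic counter machine that starts with zero counters, runs forever, and prints exactly the members of $\mathcal M$. Each state $s$ carries an instruction of one of three kinds:

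1. increment counter $i$ and go to $s'$;
2. if counter $i$ is positive, decrement it and go to $s'$, and otherwise go to $s''$;
3. print counter $1$ and go to $s'$.

Let $I$ be the disjoint union of the counters and the states. Encode a configuration by $x\in\mathbb Z_{\ge0}^I$, where the current state has coordinate $1$ and the other states have coordinate $0$. The run is $x^0,x^1,\dots$, with $x^0$ the unit vector at the initial state $s_0$. Let $c_t$ be the number printed in the step from $x^t$ to $x^{t+1}$, or $1$ if nothing is printed.

*The ring.* Let $R$ be the unital associative $\mathbb Z[1/2]$-algebra with generators $a_i,b_i$ for $i\in I$, three further generators $\nu,v,g$, and the relations below. Put $U=\sum_sU_sb_s$, where for the three kinds of instruction, respectively,
$$
U_s=a_{s'}a_i,\qquad U_s=a_{s'}b_i+a_{s''}(1-a_ib_i),\qquad U_s=a_{s'}\nu .
$$
The relations are:

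- **(R1)** $a_i,b_i$ commute with $a_j,b_j$ for $i\ne j$, and $\nu a_i=a_i(\nu+\delta_{i1})$;
- **(R2)** $b_iv=0$, $\ \nu v=0$, and $b_{s_0}a_{s_0}v=v$;
- **(R3)** $ga_{s_0}v=a_{s_0}v$, $\ gUg=Ug$, and $b_ia_ig=g$.

This is a finitely presented ring.

*Claim 1. For each $c\in\mathcal M$, the ring $R$ has a finite quotient of characteristic $c$ in which $v$ has additive order $c$.*

Choose $t$ with $c_t=c$, and choose $L$ larger than all coordinates of $x^0,\dots,x^t$. Take the free $\mathbb Z/c$-module with basis $[x]$, for $x\in\{0,\dots,L\}^I$. Let $a_i$ and $b_i$ raise and lower coordinate $i$, giving zero when the result leaves the box. Let $\nu[x]=x_1[x]$. Let $v$ and $g$ be the coordinate projections onto $[0]$ and onto the span of $[x^0],\dots,[x^t]$.

For $l\le t$ we have $U[x^l]=c_l[x^{l+1}]$, which vanishes for $l=t$. Hence $gUg=Ug$. The other relations follow directly from the definitions, and $2$ is invertible because $c$ is odd. The image of $R$ is the required quotient.

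*Claim 2. If a prime $\ell$ divides the additive order of $v$ in a finite quotient of $R$, then $\ell$ divides a member of $\mathcal M$.*

Suppose not, and work in that quotient. Let $w$ be an integer multiple of $v$ of additive order $\ell$, and put $w_x=\prod_ia_i^{x_i}\,w$. By (R1) and (R2), $\nu w_x=x_1w_x$, and $b_iw_x=0$ when $x_i=0$. We show by induction on $t$ that
$$
gw_{x^t}=w_{x^t},\qquad b_ia_i^yw=a_i^{y-1}w\quad(i\in I,\ 1\le y\le x_i^t). \tag{10}
$$
The case $t=0$ follows from (R2) and (R3).

Assume (10) at time $t$. For $x\le x^t$ with $x_i>0$, multiplication by $b_i$ lowers coordinate $i$ of $w_x$. The definition of $U$ then gives $Uw_{x^t}=c_tw_{x^{t+1}}$. From $gUg=Ug$ we get $c_t(g-1)w_{x^{t+1}}=0$. Since $c_t$ is invertible modulo $\ell$, the first part of (10) holds at time $t+1$.

From $b_ia_ig=g$ we get $b_ia_iw_{x^t}=w_{x^t}$. Multiplying on the left by $\prod_{j\ne i}b_j^{x_j^t}$ gives the second identity of (10) for $y=x_i^t+1$. No coordinate increases by more than one in a step, so the induction is complete.

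Since $\mathcal M$ is infinite, counter $1$ is unbounded. Thus $b_1^ya_1^yw=w\ne0$ for all $y$, while $b_1^ya_1^{y'}w=0$ for $y'<y$. The elements $a_1^yw$ are then pairwise distinct, contradicting finiteness.

*The group.* The Steinberg group $\mathrm{St}_5(R)$ has generators $x_{ij}(r)$, for $i\ne j$ in $[5]$ and $r\in R$. They are additive in $r$ and satisfy $[x_{ij}(r),x_{jk}(r')]=x_{ik}(rr')$ for distinct $i,j,k$. The group maps onto the elementary matrix group $E_5(R)$. We use two published results:

- $\mathrm{St}_n(R)$ is finitely presented if $R$ is a finitely presented unital ring and $n\ge4$ (Krstić and McCool, 1999).
- $\mathrm{St}_n(R)$ has property (T) if $R$ is a finitely generated unital ring and $n\ge3$ (Ershov and Jaikin-Zapirain, 2010).

By Whitehead's lemma, $\operatorname{diag}(2,1,\frac12,1,1)$ belongs to $E_5(R)$. Let $z_1$ be a preimage, and put $z_2=x_{12}(v)$. Let $\Gamma$ be the quotient of $\mathrm{St}_5(R)$ by the relation $z_1z_2z_1^{-1}=z_2^2$. It is finitely presented and has property (T). It still maps onto $E_5(R)$, where this relation holds.

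For $p\in\mathcal K$, apply Claim 1 with $c=2^p-1$. In the resulting finite matrix group, $z_2$ has order $c$. The order of $z_1$ is the order of $2$ modulo $c$, which is $p$.

Conversely, let $Q$ be a finite quotient of $\Gamma$, and let $J_{ij}=\{r:x_{ij}(r)=1\text{ in }Q\}$. These are additive subgroups of finite index. The commutator relation gives $J_{ij}R\subseteq J_{ik}$ and $RJ_{jk}\subseteq J_{ik}$ for distinct $i,j,k$. Since $1\in R$, all the $J_{ij}$ coincide and form a two-sided ideal $J$.

The order of $z_2$ in $Q$ is the additive order of $v$ in the finite ring $R/J$. If it equals $2^p-1$, choose a prime factor $\ell$. By Claim 2, $\ell$ divides $2^{p'}-1$ for some $p'\in\mathcal K$. The order of $2$ modulo $\ell$ is then both $p$ and $p'$, so $p\in\mathcal K$. ∎

#### A.3.2 Proof of Theorem 11

We first improve sets of small boundary, then treat expanding actions, and finally decompose a general admissible sequence. The first and third steps follow Kun (2016), and the second follows Kun and Thom (2019).

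Let $\mathcal N$ be the kernel of $\mathbb F\to\Gamma$. A point of an $\mathbb F$-set is *$r$-good* if it is fixed by all elements of $\mathcal N$ of length at most $r$. Put
$$
K=9/\kappa,\qquad \epsilon_0=1/(20K).
$$

**Lemma 13 (Improving a set).** *For every $\delta>0$ there is $r=r(\delta)$ with the following property. For every set $A$ of $r$-good points in a finite $\mathbb F$-set, there is a subset $A'$ of that $\mathbb F$-set with*
$$
\partial A'\le\delta|A|,\qquad |A\mathbin\triangle A'|\le K\,\partial A+\delta|A|.
$$

*Proof.* Otherwise, for some $\delta$ there are nonempty counterexamples $A_r\subseteq X_r$ for all $r$. Form the Hilbert space ultraproduct of the spaces $\ell^2(X_r)$ along a nonprincipal ultrafilter. The unit vector $\xi=(\mathbf1_{A_r}/\sqrt{|A_r|})_r$ is fixed by $\mathcal N$. The $\mathcal N$-fixed vectors form a representation of $\Gamma$, so (2) applies to $\xi$.

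Represent $\Pi\xi$ as $(g_r/\sqrt{|A_r|})_r$ and take real parts. Dropping the index, we obtain real functions $g$ such that, along the ultrafilter,
$$
\|g\|_2^2=O(|A|),\qquad \|sg-g\|_2^2=o(|A|)\ \ (s\in\Sigma),\qquad \|g-\mathbf1_A\|_2^2\le\kappa^{-1}\partial A+o(|A|).
$$
Let $A'=\{g>\vartheta\}$, with $\vartheta$ uniform in $[\frac13,\frac23]$. For every $\vartheta$ we have $|A\mathbin\triangle A'|\le9\|g-\mathbf1_A\|_2^2$. At most $18\|g\|_2^2$ points have $\max(g,sg)>\frac13$. By Cauchy–Schwarz,
$$
\mathbb E\,|sA'\mathbin\triangle A'|\le3\sqrt{18}\,\|g\|_2\,\|sg-g\|_2=o(|A|).
$$
Some threshold therefore satisfies both required inequalities, a contradiction. ∎

Under (A1), each fixed element of $\mathcal N$ moves $o(|X_j|)$ points. We can therefore choose $\delta_j\to0$ so slowly that only $o(|X_j|)$ points fail to be $r(\delta_j)$-good for $\lambda_j$. Below, *good* refers to such a choice, and we suppress $j$.

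**Lemma 14 (The expanding case).** *Suppose a sequence satisfies (A1) and, uniformly over $A\subseteq X$,*
$$
\partial_\lambda A\ge\epsilon_0\min\{|A|,|X\setminus A|\}-o(|X|). \tag{11}
$$
*Then the distance from its cycle vector to $\mathcal Z$ tends to zero.*

*Proof.* Let $\operatorname{dist}$ be the normalized Hamming distance on permutations of $X$, which is bi-invariant. Define
$$
\operatorname{def}(\pi)=\sum_{s\in\Sigma}\operatorname{dist}\big(\pi\lambda(s),\lambda(s)\pi\big).
$$
This defect is subadditive under products and invariant under inversion.

The set on which $\pi$ and $\pi'$ agree has $\lambda$-boundary at most $2(\operatorname{def}\pi+\operatorname{def}\pi')|X|$. By (11),
$$
\min\{\operatorname{dist}(\pi,\pi'),\,1-\operatorname{dist}(\pi,\pi')\}\le\frac2{\epsilon_0}(\operatorname{def}\pi+\operatorname{def}\pi')+o(1). \tag{12}
$$

*Improving a permutation.* Put $\eta=\epsilon_0/200$, and suppose $\operatorname{def}\pi\le2\eta$. Under the diagonal action of $\lambda$ on $X\times X$, the graph $A_\pi$ of $\pi$ has boundary at most $4\eta|X|$. Discard the $o(|X|)$ pairs of $A_\pi$ with a coordinate that is not good, and apply Lemma 13. We obtain $A'\subseteq X\times X$ with
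$$
\partial A'=o(|X|),\qquad |A'\mathbin\triangle A_\pi|\le|X|/100 .
$$
All estimates here are uniform in $\pi$.

Let $A''$ consist of the points of $A'$ that are alone in both their row and their column. Each point of $A'\mathbin\triangle A_\pi$ excludes at most two points of $A_\pi$ from $A''$. Hence $|A''\cap A_\pi|\ge0.98|X|$.

We also have $\partial A''\le3\,\partial A'$. Indeed, suppose $a\in A''$ and $sa\notin A''$. Either $sa\in sA'\setminus A'$, or $sa$ shares a row or column with another point $b\in A'$. In the second case $b\in A'\setminus sA'$, and each such $b$ accounts for at most two points $a$.

The first-coordinate projection of $A''$ thus has boundary $o(|X|)$ and size at least $0.98|X|$. By (11), it misses only $o(|X|)$ points. Extend the partial bijection $A''$ to a permutation $\pi'$. Then $\operatorname{def}\pi'=o(1)$ and $\operatorname{dist}(\pi,\pi')\le0.02$.

*A finite group.* Let $\mathcal A=\{\pi:\operatorname{def}\pi\le\eta\}$, and take $j$ large. By (12), two members of $\mathcal A$ have distance at most $0.1$ or at least $0.9$. So distance at most $0.1$ is an equivalence relation on $\mathcal A$.

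By the preceding step, any product of two members of $\mathcal A$ is within $0.1$ of a member. Define $[\pi][\pi']$ to be the class of such a member. Different choices, including different representatives, give results within $0.4$ of each other, so the product is well defined. Both bracketings of a triple product have representatives within $0.2$ of $\pi\pi'\pi''$, so the product is associative. The identity and inverses are inherited. The classes therefore form a finite group $Q$.

By (A1), $\operatorname{def}\rho(g)\to0$ for each fixed $g\in\mathbb F$. Let $\psi:\mathbb F\to Q$ be the homomorphism with $\psi(s)=[\rho(s)]$. For each fixed $g$ and large $j$, we have $\psi(g)=[\rho(g)]$. In particular, $\psi$ kills the finitely many relators, so its image is a finite quotient of $\Gamma$.

Applying (12) with $\pi'$ the identity shows, for each fixed $g$, that
$$
\operatorname{dist}(\rho(g),\mathrm{id})=\mathbf1[\psi(g)\ne1]+o(1).
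$$
Fix $z\in\{z_1,z_2\}$ and an integer $k$, and apply this to $z,z^2,\dots,z^k$. If $\psi(z)$ has order at most $k$, almost every point lies in a cycle of $\rho(z)$ of exactly that length. Otherwise almost every point lies in a cycle longer than $k$. In both cases,
$$
\big|\operatorname{odd}(\rho(z))/|X|-\phi(\operatorname{ord}\psi(z))\big|\le1/k+o(1).
$$
Since $k$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 11.* Let $Z\subseteq X$ be the set of points that are not good. We have $|Z|=o(|X|)$, and we may assume $\delta\le1/20$.

*Decomposition.* Start with $W=X$. While $W\setminus Z$ contains a nonempty set $A$ with $\partial_\lambda A\le\epsilon_0|A|$, choose one of least size. Boundaries are always taken in $X$. Lemma 13 gives $A'$ with $\partial_\lambda A'\le\delta|A|$ and $|A\mathbin\triangle A'|\le|A|/10$. Declare $P=A'\cap W$ a *part* and remove it from $W$. Note that $0.9|A|\le|P|\le1.1|A|$.

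The parts and the final set $W$ partition $X$ into *cells*. Any two points in different cells are separated by one of the sets $A'$. Hence the number of pairs $(x,s)$ with $x$ and $\lambda(s)x$ in different cells is at most
$$
\sum\partial_\lambda A'\le2\delta|X|=o(|X|). \tag{13}
$$
At termination,
$$
\epsilon_0|W\setminus Z|\le\partial_\lambda(W\setminus Z)\le2\delta|X|+2|\Sigma||Z|,
$$
so $|W|=o(|X|)$.

Let $P$ be the part obtained from $A$, and let $A_0\subseteq P$ have $|A_0|\le|P|/2$. Then $|A_0\setminus Z|<|A|$, and the minimality of $A$ gives
$$
\partial_\lambda A_0\ge\epsilon_0|A_0|-(2|\Sigma|+1)|Z\cap P|. \tag{14}
$$

*The second action nearly preserves the cells.* Let $A$ be a uniformly random union of cells. By (13), $\partial_\lambda A\le2\delta|X|$ for every outcome. The expectation of $\partial_\rho A$ is half the number of pairs $(x,s)$ with $x$ and $\rho(s)x$ in different cells. By (A2), that number is $o(|X|)$.

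*Restriction to parts.* Call a point *faulty* if it lies in $Z$, if a generator or its inverse in either action sends it to another cell, or if it is moved by one of the permutations in (A1). There are $o(|X|)$ faulty points. By Markov's inequality, there is $\epsilon_j\to0$ such that the parts with faulty proportion at most $\epsilon_j$ cover all but $o(|X|)$ points. Call these parts *clean*.

On each cell, restrict every generator in both actions to a partial bijection, and extend it to a permutation of that cell. This changes values only at faulty points. It follows that every sequence of clean parts satisfies (A1). By (14), it also satisfies (11). Applying Lemma 14 to the worst clean part for each $j$ shows that the cycle vectors of all clean parts are within $o(1)$ of $\mathcal Z$.

Changing a permutation at $k$ points changes its number of odd cycles by at most $k$. The cycle vector of $X$ is therefore within $o(1)$ of a convex combination of the cycle vectors of its clean parts. ∎

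#### A.3.3 Proof of Proposition 12

*The base graph.* Present $\Gamma\times\Gamma$ with generators $l_{s,i}$ and $r_s$, for $s\in\Sigma$ and $i\in[M]$. The relations are $l_{s,i}=l_{s,1}$ for $i>1$, the relators of $\Gamma$ in the $l_{s,1}$ and in the $r_s$, and the commutators $[l_{s,1},r_{s'}]$.

Let $T_0$ be a bouquet of oriented cycles through a vertex $o$, with a $4$-cycle for each $l_{s,i}$ and a triangle for each $r_s$. Each relator, read from right to left, traces a closed walk $v_0v_1\cdots v_{k-1}v_0$ in $T_0$, where $k\ge3$. For each relator, add new vertices $w_0,\dots,w_{k-1},y$ and the edges of the *filling triangles*
$$
v_iv_{i+1}w_i,\qquad w_iv_{i+1}w_{i+1},\qquad y\,w_iw_{i+1}\qquad(i\in\mathbb Z/k).
$$
The resulting graph $T$ is simple, has minimum degree at least two, and contains $T_0$ as an induced subgraph. Filling these triangles attaches a disc along each relator, and so gives the presentation complex of $\Gamma\times\Gamma$.

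In an $N$-lift $H$, following a closed walk permutes the class above its initial vertex. In particular, the cycles of $T_0$ give permutations $l_{s,i}$ and $r_s$ of the class $X$ above $o$. Put $\lambda(s)=l_{s,1}$ and $\rho(s)=r_s$.

*The fields.* Suppose a triangle $U$ of $T$ induces the permutation $\pi$. The graph above $U$ has one cycle of length $3k$ for each $k$-cycle of $\pi$. Hence
$$
f_{\mathbf1_U}(H)=\frac32-\frac{\operatorname{odd}(\pi)}{2N}. \tag{15}
$$
This tends to $1$ exactly when $\pi$ moves $o(N)$ points.

Let $h^*$ be half the $T_0$-degree on $T_0$, and zero elsewhere. Then $2F_{h^*}(H)$ is the maximum cut of the graph above $T_0$.

Fix the restriction $A$ of a cut to $X$. The lifted cycles of $T_0$ are walks between points of $X$ with disjoint interiors, so they can be optimized independently. A walk of length four contributes $4$ cut edges, or $3$ if $A$ separates its ends. A walk of length three contributes $2$, or $3$ if $A$ separates its ends. Thus
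$$
f_{h^*}(H)=(2M+1)|\Sigma|+\frac1{2N}\max_{A\subseteq X}\Big(\partial_\rho A-\sum_{s,i}|l_{s,i}A\mathbin\triangle A|\Big). \tag{16}
$$

Let $\mathcal H$ consist of the following fields, and define the coordinates of $Y_0(t_1,t_2)$ as indicated:

- the indicator of each filling triangle, with coordinate $1$;
- the field $h^*$, with coordinate $(2M+1)|\Sigma|$;
- for $i=1,2$, the indicator of the triangle of $r_{z_i}$, with coordinate $(3-t_i)/2$.

*Members of $\mathcal K$ are attained.* Let $p\in\mathcal K$, and take the quotient $Q$ from Proposition 9. Let $\Gamma\times\Gamma$ act on $X=Q$ by $\lambda(g)x=gx$ and $\rho(g)x=xg^{-1}$. The corresponding cover of the presentation complex has as its $1$-skeleton a lift $H$ in which every filling triangle induces the identity.

For $A\subseteq Q$, put $\xi=\mathbf1_A-|A|/|Q|$. Since $\lambda$ is transitive, (2) gives
$$
\partial_\rho A\le4|\Sigma|\,\|\xi\|_2^2\le M\,\partial_\lambda A.
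$$
The maximum in (16) is therefore zero. All cycles of $\rho(z_1)$ have length $p$, and all cycles of $\rho(z_2)$ have length $2^p-1$. By (15) and (16), $f_{\mathcal H}(H)=Y_0(\omega_p)$.

*Limits force membership.* Suppose $f_{\mathcal H}(H_j)\to Y_0(\omega_p)$ for an odd prime $p$. By (15), each filling triangle induces a permutation moving $o(N)$ points. In the fundamental group of $T$, each relator walk is a fixed product of conjugates of filling triangles and their inverses. So every relator moves $o(N)$ points of $X$.

This gives (A1), and shows that $l_{s,i}$ agrees with $\lambda(s)$ outside $o(N)$ points. Equation (16) then gives (A2). By (15), the cycle vectors converge to $\omega_p$. Since $\mathcal Z$ is bounded, Theorem 11 yields $\omega_p\in\operatorname{conv}\overline{\mathcal Z}$.

Define $\Phi(t)=1/(2^{1/t}-1)$ for $0<t\le1$, and $\Phi(0)=0$. With $u=(\ln2)/(2t)$,
$$
\Phi'(t)=\frac1{\ln2}\Big(\frac u{\sinh u}\Big)^2 .
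$$
This is strictly increasing in $t$. Hence $\Phi$ is strictly convex, and $\omega_p=(1/p,\Phi(1/p))$ is an extreme point of its epigraph.

If $z_1$ has order $k$ in a finite quotient, the relation $z_1z_2z_1^{-1}=z_2^2$ shows that the order of $z_2$ divides $2^k-1$. For odd $k$, the corresponding point of $\mathcal Z$ lies on or above $(1/k,\Phi(1/k))$. For even $k$, its first coordinate is zero. Thus $\overline{\mathcal Z}$ lies in the epigraph of $\Phi$, and extremality gives $\omega_p\in\overline{\mathcal Z}$.

The positive values of $\phi$ are isolated, so in fact $\omega_p\in\mathcal Z$. Therefore $z_2$ has order $2^p-1$ in a finite quotient of $\Gamma$, and Proposition 9 gives $p\in\mathcal K$. ∎
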